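\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{Rapid mixing of Markov chain Monte Carlo tests of toric homogeneous Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conditional test of time homogeneity for $N$ paths of length $T$ over $S$ states requires a sample from a fiber of the toric homogeneous Markov chain model. Explicit Markov bases are available only for very small $S$ or $T$. We show that for all $S$ and all $T\ge4$ one simple move suffices in large samples: exchange two entries of the data which have the same neighbors. Under a null model with positive parameters, the chain started from the data reaches the conditional distribution in a number of steps which is nearly linear in $NT$ and polynomial in $S$. For arbitrary data we bound the error by the probability of an event which can be observed during the run. With some additional moves, of degree bounded independently of $T$, we obtain nearly linear mixing from every starting point of every large fiber containing a data set in which all short words are frequent. In contrast, sampling from arbitrary fibers is NP-hard for each $T\ge4$.
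\end{abstract}

\section{Introduction}

Suppose that $N$ independent paths $\omega=(s_1,\dots,s_T)$ over the states $1,\dots,S$ are observed, and that we wish to test whether they come from a time-homogeneous Markov chain. Takemura and Hara \cite{TH} proposed to condition on the initial frequencies and the total numbers of transitions. These form the sufficient statistic of the toric homogeneous Markov chain (THMC) model
\begin{equation}\label{eq:model}
p(\omega)\propto\gamma_{s_1}\beta_{s_1s_2}\cdots\beta_{s_{T-1}s_T}.
\end{equation}
To perform the test one has to sample from the fiber, the set of all data with the observed value of this statistic. The method of Diaconis and Sturmfels \cite{DS} does so by a random walk along a Markov basis, which is a set of moves connecting every fiber.

Markov bases were obtained in \cite{TH} for $S=2$ and for $T=3$, and it was conjectured there that their complexity is bounded in $T$. Variants of the model were treated by Hara and Takemura \cite{HT} for two states and by Haws et al.\ \cite{HMTY} and Nor\'en \cite{No} for three states. Gasbarra et al.\ \cite{Ga} give polynomial relations for more general multistate models. None of these results bounds the running time of the walk. A single path can be sampled exactly through Euler tours (Kandel et al.\ \cite{KMUW}), but for several paths this method does not preserve their lengths. Dynamic programming takes time $(NT)^{O(S^2)}$. Besag and Mondal \cite{BM} give Monte Carlo tests for one or several paths. A reversible walk always yields a valid test (Besag and Clifford \cite{BC}), but without mixing this test may be far from the conditional one. Sets of moves which connect only some fibers are studied in \cite{KRS}.

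In this paper we bound the running time for general $S$, $T$ and $N$. Put $n=NT$. Our basic move, a \emph{swap}, exchanges two entries of the data which have the same neighbors. We prove the following.
\begin{enumerate}
\item From any data, after a nearly linear number of swaps, the distance to the conditional distribution is essentially at most the probability that some short word has become rare during the run (Theorem \ref{thm:main}). No model is assumed.
\item Under (\ref{eq:model}) with parameters in $[\theta,1]$, the swap chain started from the data mixes in $n(S\theta^{-1}\log n)^{O(1)}$ steps, as soon as $n$ exceeds a fixed power of $S/\theta$ (Corollary \ref{cor:null}). No relation between $N$ and $T$ is required.
\item If a large fiber contains one data set in which all short words are frequent, then moves of degree bounded independently of $T$ connect the whole fiber and mix in nearly linear time from every starting point (Theorem \ref{thm:all}).
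\item Unless $\mathrm{NP}=\mathrm{RP}$, no method samples from all fibers in polynomial time, even for $T=4$ (Theorem \ref{thm:hard}).
\end{enumerate}

The main idea is to sum out a set of entries which can absorb any small change of the sufficient statistic. This replaces the constraints defining the fiber by an essentially log-concave weight on unconstrained data. We analyze this weight by combining Knabe's finite-size criterion \cite{Kn} with the discrete Bochner inequality of Boudou et al.\ \cite{BCDP}.

Section \ref{sec:pre} defines the swap chain. Section \ref{sec:main} proves the first two results, and Sections \ref{sec:all} and \ref{sec:hard} prove the last two. Section \ref{sec:disc} discusses what remains.

\section{THMC model and the swap chain}\label{sec:pre}

\subsection{Fibers as sets of arrays}

Throughout, $S\ge2$ and $T\ge4$. We write the data as an $N\times T$ array $x$ whose rows are the paths, and we call its entries letters. Let $x^+_{ij}$ be the total number of transitions from $i$ to $j$, and let $x^T_j$ be the number of rows ending in $j$. The fiber $\cF$ consists of the arrays with the same first column and the same $x^+_{ij}$ as the data. Counting the transitions into and out of $j$ shows that $x^T_j$ is constant on $\cF$.

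Let $\pi$ be the uniform distribution on $\cF$. When the order of the rows is forgotten, $\pi$ gives a table of path frequencies $x(\omega)$ a probability proportional to $1/\prod_\omega x(\omega)!$. This is the conditional distribution needed for the test of \cite{TH}.

An array is \emph{$\delta$-rich} if
\begin{enumerate}
\item[(R1)] each word of four letters occurs at least $\delta n$ times starting in an odd column;
\item[(R2)] each word of two letters is the ending of at least $\lfloor\delta N\rfloor$ rows.
\end{enumerate}
Condition (R2) is empty if $N<1/\delta$.

\subsection{Swaps}

A \emph{site} is a position in one of the columns $2,\dots,T$. It is \emph{terminal} if it lies in column $T$ and \emph{interior} otherwise. Adjacency always refers to positions in the same row. The \emph{context} of an interior site is the pair of letters to its left and right. The context of a terminal site is the letter to its left. A \emph{swap} exchanges the letters of two non-adjacent sites with the same context. It preserves $\cF$ and changes at most two paths. In the language of \cite{TH}, an interior swap exchanges partial paths $ijk$ and $ij'k$, and a terminal swap is a crossing path swapping at time $T-1$.

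The \emph{basic chain} runs in continuous time. Each pair of interior sites attempts a swap at rate $1/n$, and each pair of terminal sites at rate $1/N$. An attempt has no effect if the swap is not allowed. Thus one unit of time takes at most $n$ attempts on average, each involving $O(1)$ letters. By a \emph{swap chain} we mean any chain on $\cF$ whose rates $q(x,x')$ are symmetric and at least those of the basic chain. We denote its transition probabilities by $P_s$ and put
\[
\cE(f)=\frac12\sum_{x,x'}\pi(x)q(x,x')\bigl(f(x)-f(x')\bigr)^2 .
\]

\begin{example}\label{ex:cat}
The following four swaps will be used repeatedly. The columns show five words at different places of an array. In each line the underlined letters are about to be exchanged.
\[
\begin{array}{ccccc}
i\,1\,k & i\,\underline1\,1\,1 & i\,\underline j\,1 & j\,k\,1 & 1\,1\,1\\
i\,1\,k & i\,j\,\underline1\,1 & i\,1\,1 & j\,\underline k\,1 & 1\,1\,1\\
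i\,\underline1\,k & i\,\underline j\,k\,1 & i\,1\,1 & j\,1\,1 & 1\,1\,1\\
i\,j\,k & i\,1\,\underline k\,1 & i\,1\,1 & j\,1\,1 & 1\,\underline1\,1\\
i\,j\,k & i\,1\,1\,1 & i\,1\,1 & j\,1\,1 & 1\,k\,1
\end{array}
\]
A letter in an arbitrary context is changed from $1$ to $j$. The change is compensated at three sites whose right neighbor is $1$, and the word $i111$ is restored. We call an occurrence of $i111$ starting in an odd column a \emph{catalyst} for $i$.
\end{example}

\section{Convergence of the swap chain}\label{sec:main}

In this section we prove our main result. Let $0<\delta,\varepsilon\le1/2$ and
\[
K=\delta^{-1}\log(n/\varepsilon).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Consider a swap chain on any fiber, and let $\tau$ be the first time at which its state is not $\delta$-rich. If $n\ge K^C$ and $s\ge K^C$, then for every $x\in\cF$
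\[
\|P_s(x,\cdot)-\pi\|_{\rm TV}\le\Pr\nolimits_x(\tau\le s)+\varepsilon .
\]
\end{theorem}

The event $\tau\le s$ is seen by keeping word counts, so its probability can be estimated from independent runs. Hence the theorem is a rigorous convergence diagnostic, and it requires no knowledge of whether the fiber is connected. Under the null model the diagnostic is passed.

\begin{corollary}\label{cor:null}
Let the rows of $X$ be drawn independently from (\ref{eq:model}) with all $\gamma_i,\beta_{ij}\in[\theta,1]$, and let $\pi_X$ be uniform on the fiber of $X$. There is an absolute constant $C_0$ such that the basic chain satisfies
\[
E\,\|P_s(X,\cdot)-\pi_X\|_{\rm TV}\le2\varepsilon
\qquad\text{if}\quad n,s\ge\bigl(S\theta^{-1}\log(n/\varepsilon)\bigr)^{C_0}.
\]
\end{corollary}

\begin{proof}
Given all other letters, any four consecutive letters take any prescribed values with probability at least $p=(\theta^2/S)^4$. Put $\delta=p/(100\log(n/\varepsilon))$. There are at least $n/8$ disjoint blocks of four positions starting in odd columns. By Chernoff's bound (R1) fails with probability at most $S^4e^{-pn/64}$. If (R2) is not empty, then $N\ge1/\delta$, and it fails with probability at most $S^2e^{-pN/8}\le S^2(\varepsilon/n)^{12}$. Every attempted swap preserves the law of $X$. A union bound over the attempts therefore gives $\Pr(\tau\le K^C)\le\varepsilon$. Now apply Theorem \ref{thm:main} at time $K^C$, and recall that the distance to $\pi$ does not increase with time.
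\end{proof}

Theorem \ref{thm:main} will follow from two functional inequalities, Propositions \ref{prop:A} and \ref{prop:B} below.

\subsection{Conventions and one-dimensional measures}

We may assume that $\cF$ contains a $\delta$-rich array. Then $S^4\le1/\delta\le K$ and $\log n\le K$. We distinguish
\[
\text{Case I: } N\ge K^{C_1},\qquad\text{Case II: } N<K^{C_1},
\]
and put $M=N$ in Case I and $M=n$ in Case II. The letter $c$ denotes positive constants which may vary from line to line. We write $A\lesssim B$ for $A\le K^cB$, and $A\asymp B$ if $A/B$ lies between two positive constants. In Case I the constants do not depend on $C_1$ or $C$. In Case II they may depend on $C_1$, so that $N\lesssim1$, but not on $C$. By choosing first $C_1$ and then $C$ large, we may thus assume that $M$ exceeds each of the finitely many powers $K^c$ that occur.

Write $\Ent_\mu(g)=\mu(g\log g)-\mu(g)\log\mu(g)$. We use the following standard facts \cite{DSC,Le}. A logarithmic Sobolev inequality implies the corresponding Poincar\'e inequality, and both extend to product measures with the worst constant of the factors. On a finite set,
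\begin{equation}\label{eq:crude}
\Ent_\mu(F^2)\le c\log(2/\min\mu)\Var_\mu(F).
\end{equation}
For the uniform measure on the rearrangements of a word of length $m\ge2$, the inequality for random transpositions \cite{DSC,LY} gives
\begin{equation}\label{eq:rt}
\Ent(f^2)+\Var(f)\le\frac{c\log m}{m}\sum_{v<v'}E\bigl(f\circ(v\,v')-f\bigr)^2 .
\end{equation}

A \emph{chain measure} is a distribution $\mu$ on words of a fixed length at most $n$ which is proportional to a product of factors with values in $[K^{-c},K^c]$. Each factor depends on at most three consecutive letters, and each letter enters $O(1)$ factors. Conditioning on some letters gives a chain measure on the others. The conditional probability of any value of one letter, given all others, is $\gtrsim1$. Write $\sigma'\sim\sigma$ if two words differ in one letter, and put
\begin{equation}\label{eq:D}
\cD_\mu(F)=\sum_\sigma\mu(\sigma)\sum_{\sigma'\sim\sigma}\bigl(F(\sigma)-F(\sigma')\bigr)^2 .
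\end{equation}
The next lemma is of a familiar kind (cf.\ Cesi \cite{Ce}). We prove it because we need polynomial constants.

\begin{lemma}\label{lem:chain}
A chain measure satisfies $\Ent_\mu(F^2)+\Var_\mu(F)\lesssim\cD_\mu(F)$. If changing the letter at $v$ changes $g$ by at most $\ell_v$ and $\sum_v\ell_v^2\lesssim1$, then $\mu(|g-\mu g|>a)\le2\exp(-a^2/K^c)$.
\end{lemma}

\begin{proof}
Group the letters into consecutive pairs. The pairs form a Markov chain whose transition probabilities are all $\gtrsim1$. By Doeblin's argument there is $L\lesssim1$ such that conditioning on one pair changes the probabilities of the pair $L$ steps later by factors within $1\pm1/(20n)$. Let $A$ and $B$ consist of the pairs with index $0$ and $L$ modulo $2L$, respectively. Then the joint law of $(\sigma_A,\sigma_B)$ is within factors $1\pm1/4$ of the product of its marginals.

Let $g$ be a density with respect to $\mu$, with marginal densities $g_A,g_B$. The variational formula for entropy and Pinsker's inequality give
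\begin{align*}
\Ent g_A+\Ent g_B&\le\Ent g+\log\mu(g_Ag_B)\\
&\le\Ent g+\tfrac14\|g_A-1\|_1\|g_B-1\|_1\le\tfrac32\Ent g .
\end{align*}
Hence $\Ent g\le2E\Ent(g\mid\sigma_A)+2E\Ent(g\mid\sigma_B)$. Given $\sigma_A$ or $\sigma_B$, the measure is a product of chain measures of length at most $4L$. So it suffices to treat such lengths.

Join $\sigma$ to $\sigma'$ by changing letters from left to right. If $\eta$ is an intermediate word and $\eta'$ is made of the unused parts of $\sigma$ and $\sigma'$, then $\mu(\sigma)\mu(\sigma')\lesssim\mu(\eta)\mu(\eta')$. The Cauchy--Schwarz inequality and summation over $\eta'$ give $\Var_\mu(F)\lesssim\cD_\mu(F)$, and (\ref{eq:crude}) gives the entropy bound.

Finally, the entropy bound yields $\Ent_\mu(e^{\lambda g})\lesssim\lambda^2\mu(e^{\lambda g})$ for $g$ as in the second assertion. The tail bound follows by Herbst's argument \cite{Le}.
\end{proof}

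\subsection{Removing the constraints}

Call a site \emph{marked} if it lies in an even column $t\le T-2$. In Case I the terminal sites are also marked. No two marked sites are adjacent. In a given array, a marked interior site with context $(i,1)$ is a \emph{slot of class $i$}. In Case I a terminal site with context $1$ is a \emph{slot of class $0$}. There is no class $0$ in Case II. The slots and their classes depend only on unmarked letters. A \emph{refilling} of an array is an array which agrees with it outside its slots.

Let $\Omega$ be the set of all arrays with the first column of the data $x$. In Case II we require in addition that the last column be a rearrangement of that of $x$. For $\sigma\in\Omega$ let $m_i(\sigma)$ be the number of slots of class $i$, and let $\bar\sigma$ be the refilling with $1$ in every slot. For $i\ge1$ and $j\ne1$ define
\[
r_{0j}(\sigma)=x^T_j-\bar\sigma^T_j,\qquad
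r_{ij}(\sigma)=x^+_{ij}-\bar\sigma^+_{ij}-1_{\{i=1\}}r_{0j}(\sigma),
\]
omitting $r_{0j}$ in Case II. For every class $i$ put $r_{i1}=m_i-\sum_{j\ne1}r_{ij}$.

\begin{lemma}\label{lem:slot}
A refilling of $\sigma$ lies in $\cF$ if and only if, for all $i$ and $j$, exactly $r_{ij}(\sigma)$ slots of class $i$ carry the letter $j$.
\end{lemma}

\begin{proof}
Let $e_{ij}$ be the matrix units. Replacing $1$ by $j\ne1$ in a slot of class $i\ge1$ adds $e_{ij}+e_{j1}-e_{i1}-e_{11}$ to the transition totals. In class $0$ it adds $e_{1j}-e_{11}$ and creates a terminal $j$. So the stated condition says that the terminal frequencies are correct, and so are the totals of all transitions into states $j\ne1$. The balance of transitions at $i\ne1$ then determines the total of $i1$, and the overall number of transitions determines that of $11$.
\end{proof}

Draw $X$ from $\pi$, and overwrite its slots by independent uniform letters. By Lemma \ref{lem:slot} the resulting array $\sigma$ has the law
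\[
\nu(\sigma)=\frac1{|\cF|}\prod_i\frac{S^{-m_i}\,m_i!}{\prod_jr_{ij}!},
\]
where $\nu(\sigma)=0$ if some $r_{ij}<0$. Given $\sigma$, the array $X$ is uniform on the refillings in $\cF$.

The \emph{free} sites are all sites in Case I and the interior sites in Case II. We order them row by row. On $\Omega$ we write $\sigma'\sim\sigma$ if the arrays differ at one free site. In Case II we also write $\sigma'\sim\sigma$ if they differ by a swap of two terminal sites with context $1$; this does not change $r$. We define $\cD$ on $\Omega$ by (\ref{eq:D}).

The vector $r(\sigma)$ is a constant plus a sum of local terms. Each term has bounded $\ell^1$ norm and depends on at most three consecutive letters, each letter enters $O(1)$ terms, and the terms are the same functions in every row. The coordinates $r_{0j}$ involve only the last two columns. Put $M_0=N$, $M_i=n$ for $i\ge1$, and
\[
y(\sigma)=\bigl(r_{ij}(\sigma)/\sqrt{M_i}\bigr)_{i,j}.
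\]
Let $\ell_v$ be the largest Euclidean change of $y$ caused by changing the letter at $v$. It is $O(N^{-1/2})$ in the last two columns in Case I, and $O(n^{-1/2})$ otherwise. Therefore
\begin{equation}\label{eq:ell}
\sum_v\ell_v^2\le c,\qquad\max_v\ell_v\le cM^{-1/2}.
\end{equation}

Call $\sigma$ \emph{good} if all $r_{ij}(\sigma)\ge\delta M_i/2$, and \emph{fair} if all $r_{ij}(\sigma)\ge\delta M_i/4$. Refillings of $\delta$-rich elements of $\cF$ are good, and neighbors of good arrays are fair. Two slots of class $i$ are swapped at rate at least $1/M_i$. Hence (\ref{eq:rt}) gives, for every $f$ on $\cF$,
\begin{equation}\label{eq:within}
\sum_{\sigma\ \rm fair}\nu(\sigma)\bigl\{\Ent(f^2\mid\sigma)+\Var(f\mid\sigma)\bigr\}\lesssim\cE(f).
\end{equation}

Next we compare changes of $\sigma$ with swaps. Fix a constant $c_0\ge1$, to be specified in Proposition \ref{prop:B}. Let $\cH\subset\cF$ consist of the arrays with at least $K^{-c_0}n$ catalysts for every $i$. It contains the $\delta$-rich arrays.

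\begin{lemma}\label{lem:compare}
Let $F(\sigma)$ be either $E[f\mid\sigma]$ or $E[f^2\mid\sigma]^{1/2}$, with $F=0$ where $\nu=0$. Then
\[
\sum_{\sigma\ \rm fair}\nu(\sigma)\sum_{\sigma'\sim\sigma}\bigl(F(\sigma)-F(\sigma')\bigr)^2
\lesssim\cE(f)+n\,\pi(f^21_{\cH^c}).
\]
\end{lemma}

\begin{proof}
If $\sigma$ and $\sigma'$ differ by a terminal swap in Case II, the same swap matches their refillings. Its rate is at least $1/N\gtrsim1$, so these terms contribute $\lesssim\cE(f)$.

A \emph{window} $W$ consists of an unmarked interior site and its marked neighbors. Every free site lies in one or two windows. No marked site outside $W$ is adjacent to $W$, so the slots outside $W$ and their classes do not depend on the letters in $W$. Let the \emph{environment} $\zeta$ of an array be its letters outside $W$ and outside the slots. It has the same law under $\nu$ and $\pi$. Let $\cC(\zeta,\xi)$ be the set of elements of $\cF$ with environment $\zeta$ and with the word $\xi$ in $W$. By Lemma \ref{lem:slot}, this set is described by prescribed letter counts in each class of outside slots.

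Suppose that $\zeta$ is the environment of a fair array. The prescribed counts are then at least $\delta M_i/5$, and their vector varies with $\xi$ by $O(1)$ in $\ell^1$ norm. Hence the sizes of the sets $\cC(\zeta,\xi)$ are within factors $\lesssim1$ of each other. Let $F(\zeta,\xi)$ be the mean, respectively the root mean square, of $f$ on $\cC(\zeta,\xi)$. For each $\sigma$ with environment $\zeta$, the number $F(\sigma)$ lies between the smallest and the largest $F(\zeta,\xi)$. Writing $\mathbf1$ for the word of ones, we see that it suffices to bound
\begin{equation}\label{eq:coupling}
\sum_W\sum_\zeta\pi(\zeta)\sum_\xi E\bigl(f(x)-f(x')\bigr)^2,
\end{equation}
where $\zeta$ runs over these environments and $(x,x')$ is any coupling of the uniform laws on $\cC(\zeta,\mathbf1)$ and $\cC(\zeta,\xi)$.

We construct $x'$ from $x$ as follows. If $W$ contains a terminal site, first swap it with a uniformly chosen outside slot of class $0$ carrying the required letter. Then change the interior letters of $W$ one at a time from $1$ to their values in $\xi$. Compensate each change as in Example \ref{ex:cat}, at three distinct outside slots chosen uniformly among those with the required classes and letters. The law of $x'$ is invariant under permutations of the outside slots within classes. It is therefore uniform on $\cC(\zeta,\xi)$.

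Pairs with $x,x'\notin\cH$ contribute $\lesssim n\,\pi(f^21_{\cH^c})$ to (\ref{eq:coupling}). For the other pairs, all intermediate arrays have $\gtrsim n$ catalysts for every $i$. For each interior change choose uniformly a catalyst disjoint from $W$ and from the three slots. By Example \ref{ex:cat} we get a path of $O(1)$ swaps from $x$ to $x'$. Apply the Cauchy--Schwarz inequality along this path.

It remains to bound the total weight with which a given swap of a given array is used. The starting array $x$ is determined by this array, the step number, $W$, $\xi$ and the chosen positions. Such a record has weight $\lesssim1/|\cF|$, multiplied by a factor $\lesssim1/n$ for each chosen interior slot or catalyst and a factor $\lesssim1/N$ for a chosen terminal slot. Summing over a position which is not determined by the swap cancels its factor. There are three kinds of swaps.
\begin{itemize}
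\item A catalyst and a slot. Two factors $1/n$ remain, and there are at most $n$ windows.
\item A catalyst and a site of $W$. One factor $1/n$ remains, and there are at most two windows.
\item Two terminal sites. One factor $1/N$ remains, and there are at most two windows.
\end{itemize}
In each case the total weight is $\lesssim1/|\cF|$ times the rate of the swap.
\end{proof}

\subsection{An entropy inequality on rich arrays}

Call $u$ \emph{admissible} if $u=r(\sigma)$ for some good $\sigma$, and let $y_u$ be the corresponding value of $y$. Put $p_{ij}=u_{ij}/\sum_ku_{ik}$, so that $p_{ij}\ge\delta/2$. Define a distribution on $\Omega$ by
\[
\mu_u(\sigma)=Z_u^{-1}\prod_{i,j}(Sp_{ij})^{-r_{ij}(\sigma)} .
\]
In Case I this is a chain measure. In Case II it is a chain measure conditioned on the last column, by an event of probability at least $K^{-cN}\ge e^{-K^c}$. Each possible last column also has probability at least $e^{-K^c}$. Lemma \ref{lem:chain} and (\ref{eq:ell}) therefore give in both cases
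\begin{align}
\Ent_{\mu_u}(F^2)&\lesssim\cD_{\mu_u}(F)+\mu_u(F^2),\label{eq:lsi}\\
\mu_u(|y-\bar y|>a)&\le\exp(K^c-a^2/K^c)\label{eq:conc}
\end{align}
for some point $\bar y$. For (\ref{eq:lsi}) in Case II, apply the lemma given the last column; the term $\mu_u(F^2)$ covers the entropy of that column.

The measures $\nu$ and $\mu_u$ are related by
\begin{equation}\label{eq:tilt}
\nu(\sigma)=\frac{Z_u}{|\cF|}\,B_u(r(\sigma))\,\mu_u(\sigma),\qquad
B_u(r)=\prod_i m_i!\prod_j\frac{p_{ij}^{r_{ij}}}{r_{ij}!},
\end{equation}
where $m_i=\sum_jr_{ij}$. As a product of multinomial probabilities, $B_u\le1$ everywhere. Hence $Z_u\ge|\cF|$. This is the inequality which controls the parts of the fiber that the chain has not visited.

Put $R=M^{1/10}$ and $z=y-y_u$. The ball $|z|\le R$ contains only fair arrays. On it, Stirling's formula and Taylor expansion at $u$ give
\begin{equation}\label{eq:stirling}
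\log B_u(r)=\log B_u(u)-\tfrac12Q_u(z)+O(K^cR^3M^{-1/2}),
\end{equation}
where
\[
Q_u(z)=\sum_iM_i\Bigl(\sum_j\frac{z_{ij}^2}{u_{ij}}-\frac{(\sum_jz_{ij})^2}{\sum_ju_{ij}}\Bigr).
\]
The error in (\ref{eq:stirling}) is at most $1$. Also $B_u(u)\ge e^{-K^c}$ and $0\le Q_u(z)\lesssim|z|^2$. Fix $h=K^{-c}$ such that $Q_u(z)\le1$ for $|z|\le2h$ and all admissible $u$, and define
\[
\Lambda=\min_{u\ \rm admissible}\log\frac1{\mu_u(|y-y_u|\le h)} .
\]
Every array has $\mu_u$-probability at least $K^{-cn}$, so $0\le\Lambda\lesssim n$.

\begin{proposition}\label{prop:A}
If $f$ vanishes outside the $\delta$-rich arrays, then
\[
\Ent_\pi(f^2)+\Lambda\,\pi(f^2)\lesssim\cE(f)+\pi(f^2).
\]
\end{proposition}

\begin{proof}
The function $F=E[f^2\mid\sigma]^{1/2}$ is supported on good arrays, and $\Ent_\pi(f^2)=E\Ent(f^2\mid\sigma)+\Ent_\nu(F^2)$. By (\ref{eq:within}) and Lemma \ref{lem:compare} it suffices to prove
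\begin{equation}\label{eq:loc}
\Ent_\nu(F^2)+\Lambda\,\nu(F^2)\lesssim\cD_\nu(F)+\nu(F^2).
\end{equation}

First let $F$ be supported in $|y-y_u|\le h$ for one admissible $u$. By (\ref{eq:tilt}) and (\ref{eq:stirling}), $\nu\asymp\kappa\mu_u$ on the support and its neighbors, where $\kappa=B_u(u)Z_u/|\cF|\ge e^{-K^c}$. Jensen's inequality gives $\Lambda\mu_u(F^2)\le\Ent_{\mu_u}(F^2)$. Moreover
\[
\mu_u\Bigl(F^2\log_+\frac{F^2}{\mu_u(F^2)}\Bigr)\le\Ent_{\mu_u}(F^2)+\mu_u(F^2).
\]
Apply (\ref{eq:lsi}) and multiply by $\kappa$. All integrands are nonnegative, so
\[
\nu\Bigl(F^2\log_+\frac{\kappa F^2}{\nu(F^2)}\Bigr)+\Lambda\,\nu(F^2)\lesssim\cD_\nu(F)+\nu(F^2).
\]
Since $\log\kappa\ge-K^c$, this implies (\ref{eq:loc}).

For general $F$ we use the IMS localization of spectral theory \cite{Si}. Choose functions $\chi_k$ of $y$, with supports of diameter at most $h$, such that
\[
\sum_k\chi_k^2=1,\qquad\sum_k\bigl(\chi_k(y)-\chi_k(y')\bigr)^2\lesssim|y-y'|^2 .
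\]
Products over the coordinates of rescaled integer translates of $\cos(\pi t/2)1_{\{|t|\le1\}}$ have these properties. Each nonzero $F_k=\chi_kF$ is of the kind just treated. Entropy is convex and homogeneous, so $\Ent_\nu(F^2)\le\sum_k\Ent_\nu(F_k^2)$. By (\ref{eq:ell}), $\sum_k\cD_\nu(F_k)\lesssim\cD_\nu(F)+\nu(F^2)$. Summing (\ref{eq:loc}) over the $F_k$ completes the proof.
\end{proof}

\subsection{A Poincar\'e inequality}

Fix an admissible $u$. Choose a convex function $V\ge0$ which equals $Q_u/2$ on $|z|\le R$ and satisfies everywhere
\begin{equation}\label{eq:V}
|\nabla V|\lesssim R,\qquad\|D^2V\|+\|D^3V\|\lesssim1 .
\end{equation}
To construct it, write $Q_u/2$ as a sum of squares of linear forms, and replace the square function by a smooth convex function which agrees with it on $[-K^cR,K^cR]$ and is affine on each side of the doubled interval. Let $\tilde\nu\propto e^{-V(z)}\mu_u$.

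The total interaction of one site with all others through $V$ need not be small. The next lemma rests on its sign.

\begin{lemma}\label{lem:gap}
For all $F$ on $\Omega$ we have $\Var_{\tilde\nu}(F)\lesssim\cD_{\tilde\nu}(F)$.
\end{lemma}

\begin{proof}
In Case II we condition on the last column until Step 3. We work in $L^2(\tilde\nu)$ and identify the free sites with consecutive integers. Let $c_v(i)$ be the conditional probability of the letter $i$ at $v$ given the other letters. Let $\sigma^{v,i}$ be $\sigma$ with $i$ written at $v$, and put $\nabla_{v,i}F(\sigma)=F(\sigma^{v,i})-F(\sigma)$. Then
\[
\Pi_vF=-\sum_ic_v(i)\nabla_{v,i}F
\]
is an orthogonal projection, and $E\sum_ic_v(i)(\nabla_{v,i}F)^2=2\|\Pi_vF\|^2$. Put $H=\sum_v\Pi_v$.

\medskip\noindent\textbf{Step 1: distant sites.}
Let $|v-w|\ge3$. Given the letters elsewhere, let $\rho(i,j)$ be the joint law of the letters at $v,w$. Write $\rho(i,j)=\rho_1(i)\rho_2(j)(1+k(i,j))$, where $\rho_1,\rho_2$ are the marginals. When the current letters are $(i,j)$,
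\[
\rho(i,j)\,c_v(i')c_w(j')\bigl(1+k(i',j')\bigr)
=\frac{\rho(i,j)\rho(i',j)\rho(i,j')\rho(i',j')}{\rho_1(i)\rho_1(i')\rho_2(j)\rho_2(j')} .
\]
This is invariant under $i\leftrightarrow i'$ and under $j\leftrightarrow j'$. The four products $\nabla_{v,i'}F\,\nabla_{w,j'}F$ related by these exchanges add up to
\[
\bigl(F(i,j)-F(i',j)-F(i,j')+F(i',j')\bigr)^2\ge0 .
\]
This symmetrization, which follows \cite{BCDP}, shows that
\begin{equation}\label{eq:bochner}
\langle\Pi_vF,\Pi_wF\rangle\ge-E\sum_{i,j}c_v(i)c_w(j)k(i,j)\,\nabla_{v,i}F\,\nabla_{w,j}F .
\end{equation}

No local term of $r$ involves both $v$ and $w$. Thus the increments $a_i=\nabla_{v,i}z$ and $b_j=\nabla_{w,j}z$ add, and the two letters interact only through $V$. Let $G$ be the Hessian of $V$ at $z(\sigma)$, regarded as a bilinear form. By (\ref{eq:ell}) and (\ref{eq:V}),
\[
\rho(i,j)\propto c_v(i)c_w(j)\exp\bigl\{-G(a_i,b_j)+O(K^c\ell_v\ell_wM^{-1/2})\bigr\}.
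\]
With $\bar a=\sum_ic_v(i)a_i$ and $\bar b=\sum_jc_w(j)b_j$, expansion of the exponential gives
\[
-k(i,j)=G(a_i-\bar a,b_j-\bar b)+O(K^c\ell_v\ell_wM^{-1/2}).
\]
Define the vector $g_v=\sum_ic_v(i)(a_i-\bar a)\nabla_{v,i}F$. Its definition does not involve $w$, and $E|g_v|^2\le2\ell_v^2\|\Pi_vF\|^2$. From (\ref{eq:bochner}) we obtain
\begin{equation}\label{eq:far}
\langle\Pi_vF,\Pi_wF\rangle\ge E\,G(g_v,g_w)-K^cM^{-1/2}\ell_v\ell_w\|\Pi_vF\|\,\|\Pi_wF\| .
\end{equation}

\medskip\noindent\textbf{Step 2: intervals.}
We use Knabe's averaging argument \cite{Kn}. Let $I$ be an interval of $L\lesssim1$ integers, and let $H_I$ be the sum of the $\Pi_v$ over the free sites in $I$. Changing the letters in $I$ changes $V$ by at most $K^cRLM^{-1/2}\le1$. Given the other letters, $\tilde\nu$ is therefore within a constant factor of a chain measure. Lemma \ref{lem:chain} gives $H_I^2\ge\lambda H_I$, where $1\ge\lambda\gtrsim1$ does not depend on $L$. Sum over all $I$ and divide by $L$. With $d_{vw}=\min(1,|v-w|/L)$ this gives
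\[
\|HF\|^2\ge\lambda\langle F,HF\rangle+\sum_{v,w}d_{vw}\langle\Pi_vF,\Pi_wF\rangle .
\]
The terms with $|v-w|\le2$ add up to at least $-6L^{-1}\langle F,HF\rangle$. To the other terms apply (\ref{eq:far}). By (\ref{eq:ell}) the errors add up to at most $K^cM^{-1/2}\langle F,HF\rangle$. The main terms differ from
\[
\sum_{v,w}E\,G(g_v,g_w)=E\,G\Bigl(\sum_vg_v,\sum_vg_v\Bigr)\ge0
\]
only at pairs with $|v-w|<L$, and hence by at most $K^cLM^{-1}\langle F,HF\rangle$. Take $L=\lceil24/\lambda\rceil$. Then $H^2\ge\lambda H/2$. The kernel of $H$ consists of the constants, so $\Var(F)\le2\lambda^{-1}\langle F,HF\rangle\lesssim\cD_{\tilde\nu}(F)$. This settles Case I.

\medskip\noindent\textbf{Step 3: the last column in Case II.}
Denote this column by $e$. We claim that its law under $\tilde\nu$ is within a constant factor of the uniform law on rearrangements. Condition on the first $T-L$ columns, where $L\lesssim1$ is large; this is possible since $T=n/N$. Consider the chain measure from which $\mu_u$ is obtained by conditioning. Its rows are independent and have the same factors. By Doeblin's argument the last letter of each row equals $j$ with probability $\psi(j)(1+O(1/n))$, where $\psi$ is common to all rows and all conditions. The product of the $\psi$-values is the same for all rearrangements. Also $V$ varies by at most $K^cRNLn^{-1/2}\le1$. The claim follows.

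By (\ref{eq:rt}), the function $\phi(e)=E[F\mid e]$ satisfies
\[
\Var\phi\lesssim\sum_e\tilde\nu(e)\sum_{e'}\bigl(\phi(e)-\phi(e')\bigr)^2,
\]
where $e'$ arises from $e$ by exchanging two entries. Let $A$ be the event that both these rows have $1$ in column $T-1$. Then $\tilde\nu(A\mid e)\gtrsim1$, and so
\[
\bigl(\phi(e)-E[F\mid e,A]\bigr)^2\lesssim\Var(F\mid e).
\]
The same holds for $e'$. The terminal swap preserves $r$, so it carries the law given $(e,A)$ to the law given $(e',A)$. As $N\lesssim1$, we get $\Var\phi\lesssim E\Var(F\mid e)+\cD_{\tilde\nu}(F)$. Step 2 bounds $E\Var(F\mid e)$, and the lemma follows.
\end{proof}

\begin{proposition}\label{prop:B}
If $\Lambda\lesssim1$, then for every $f$ on $\cF$
\[
\Var_\pi(f)\lesssim\cE(f)+\eta\,\|f\|_\infty^2,\qquad\eta=\exp(K^c-M^{1/5}/K^c).
\]
\end{proposition}

\begin{proof}
Let $\|f\|_\infty=1$. The constant in $\eta$ may grow from line to line, and it absorbs factors $n\le e^K$. Let $u$ attain the minimum defining $\Lambda$. By (\ref{eq:conc}), $|\bar y-y_u|\lesssim1$, and hence $\mu_u(|z|>R)\le\eta$. Summing (\ref{eq:tilt}) over $|z|\le h$ gives $Z_u/|\cF|\le e^{K^c}$. Likewise $\mu_u(e^{-V})\ge e^{-K^c}$. Thus both $\nu$ and $\tilde\nu$ are at most $e^{K^c}\mu_u$, and both give mass at most $\eta$ to $|z|>R$. It follows from (\ref{eq:stirling}) that $\nu\asymp\tilde\nu$ on $|z|\le R$.

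For $F=E[f\mid\sigma]$, Lemmas \ref{lem:gap} and \ref{lem:compare} now give
\[
\Var_\nu(F)\lesssim\Var_{\tilde\nu}(F)+\eta\lesssim\cD_{\tilde\nu}(F)+\eta
\lesssim\cE(f)+n\,\pi(\cH^c)+\eta .
\]
By (\ref{eq:within}), $E\Var(f\mid\sigma)\lesssim\cE(f)+\eta$. It remains to bound $\pi(\cH^c)$.

Draw an array from $\mu_u$ and refill each slot of class $i$ independently according to $(p_{ij})_j$. The resulting law $\mu'$ equals $1/Z_u$ at each point of $\cF$, so $\pi\le e^{K^c}\mu'$. Under $\mu'$ every value of a free letter has conditional probability $\gtrsim1$ given the other letters. For each $i$, a $\delta$-rich array has at least $\delta n/4$ disjoint catalysts, which in Case II may be chosen to avoid the last column. Under $\mu'$, the number of catalysts at these places dominates a binomial variable with $\lceil\delta n/4\rceil$ trials and success probability $K^{-c}$. For a suitable absolute constant $c_0$, Chernoff's bound gives $\mu'(\cH^c)\le S\exp(-n/K^c)$. Hence $\pi(\cH^c)\le\eta$.
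\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Let $x$ be $\delta$-rich. Let $p_s(x,\cdot)$ be the density with respect to $\pi$ of the chain killed at $\tau$, and put $J(s)=\log\|p_s(x,\cdot)\|_2^2$. The function $f=p_s(x,\cdot)$ has $\pi(f)\le1$, so Jensen's inequality gives $\Ent_\pi(f^2)\ge J\,\pi(f^2)$. Let $A=K^c$ be the factor in Proposition \ref{prop:A}. Then
\[
J'=-\frac{2\cE(f)}{\pi(f^2)}\le-\frac2A\,(J+\Lambda-A).
\]
Since $J(0)+\Lambda\lesssim n$, there is $s_0\lesssim1$ such that $J(s_0)\le A+1-\Lambda$ for every $\delta$-rich $x$.

If $\Lambda>A+1+2\log(1/\varepsilon)$, then $\Pr_x(\tau>s_0)\le e^{J(s_0)/2}\le\varepsilon$, and the asserted bound is at least $1$. Otherwise $\Lambda\lesssim1$, and Proposition \ref{prop:B} applies. By symmetry of $p_s$ and the Cauchy--Schwarz inequality, $f_0=p_{2s_0}(x,\cdot)$ is at most $e^{A+1}$ everywhere. Let $f_a=P_af_0$ be its evolution without killing. It obeys the same bound, and $\frac{d}{da}\Var_\pi(f_a)=-2\cE(f_a)$. Proposition \ref{prop:B} gives
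\[
\Var_\pi(f_a)\le e^{2A+2}\bigl(e^{-a/K^c}+K^c\eta\bigr).
\]
For $a=s-2s_0$ this is at most $\varepsilon^2$, by the choice of $C_1$ and $C$. Finally, $P_s(x,\cdot)$ is the sum of the measure $f_a\pi$ and a nonnegative measure of mass $\Pr_x(\tau\le2s_0)$. Its distance from $\pi$ is therefore at most $\Pr_x(\tau\le2s_0)+\varepsilon$. \qed

\section{Mixing from every starting point}\label{sec:all}

In this section we add moves which force the chain to become rich and to stay rich. This matters for the power of the test, because data from a distant alternative are very untypical in their fiber. We use two kinds of moves, both with symmetric rates.
\begin{itemize}
\item \emph{Partial path swaps} \cite{TH}. For $3\le\ell\le n^{1/10}$, two disjoint partial paths with $\ell$ transitions, the same first letter and the same last letter are exchanged at rate $1/(n\ell^3)$. These moves have degree at most two and cost $O(n)$ operations per unit of time.
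\item \emph{$m$-row replacements}. At rate $N$, choose $m$ rows at random and propose uniform new letters for all their sites. Accept if the transition totals are unchanged. These moves have degree at most $m$ and cost $O(mn)$ operations per unit of time.
\end{itemize}

\begin{theorem}\label{thm:all}
There is an absolute constant $C'$ such that
\[
\max_{x\in\cF}\|P_s(x,\cdot)-\pi\|_{\rm TV}\le\varepsilon
\]
in each of the following situations.
\begin{enumerate}
\item[(a)] $T\ge\delta^{-C'}$, and $x^+_{ij}\ge\delta n$ and $x^T_j\ge\lfloor\delta N\rfloor$ for all $i,j$. Partial path swaps are added to the basic chain, and $n,s\ge K^{C'}$.
\item[(b)] $4\le T<\delta^{-C'}$, and $\cF$ contains a $\delta$-rich array. The $m$-row replacements with $m=\lceil C'T^2\delta^{-4}\rceil$ are added to the basic chain, and $n,s\ge C(\delta)\log^{C'}(n/\varepsilon)$, where $C(\delta)$ depends only on $\delta$.
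\end{enumerate}
\end{theorem}

A fiber containing a $\delta$-rich array satisfies the frequency conditions of (a). Taking $\varepsilon<1/2$, we see that all such fibers with $n\ge n_0(\delta)$ are connected by moves of degree $\delta^{-O(1)}$, whatever the value of $T$. For long paths degree two is enough.

\begin{lemma}\label{lem:drift}
Let $Y\ge0$ be a function of a finite Markov chain with generator $\cL$, and let $Q\ge1$. Suppose that its jumps have size at most $Q^{1/8}$, and that in every state the sum of rate times absolute jump size is at most $Q^{9/8}$. Let $s_1\le Q^{1/8}$. Outside an event of probability $2\exp(-Q^{1/8}/4)$ the following holds. If $\cL Y\ge aQ-bY$ along the trajectory during $[s',s_1]$, with $a>0$ and $b\ge1$, then $Y\ge aQ/(2b)-2Q^{3/4}$ during $[s'+1,s_1]$.
\end{lemma}

\begin{proof}
The martingale $U_s=Y_s-Y_0-\int_0^s\cL Y$ has predictable quadratic variation at most $Q^{11/8}$ up to $s_1$. By Freedman's inequality \cite{Fr}, $|U_s|\le Q^{3/4}$ throughout, outside an event of the stated probability. Then $Z=Y-U+Q^{3/4}$ is absolutely continuous and $Z\ge Y\ge0$. Hence $Z'\ge aQ-bZ$ during $[s',s_1]$, and integration gives the result.
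\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We find $\delta'$ such that, from any starting point, the chain is $\delta'$-rich throughout $[4,s_1]$ with probability at least $1-\varepsilon/2$, where
\[
s_1=4+\bigl(\log(2n/\varepsilon)/\delta'\bigr)^C.
\]
We shall have $\delta'\ge K^{-c}$ in (a), while $\delta'$ will depend only on $\delta$ in (b). Theorem \ref{thm:main}, applied from time $4$, then gives the result. For a word $w$ of at most four letters, let $Y_w$ count its occurrences starting in odd columns.

\medskip\noindent\textbf{Case (a).}
Each site is changed at total rate $O(1)$, because $\sum_\ell\ell^{-2}<\infty$. So occurrences of $w$ are destroyed at rate $O(Y_w)$, and Lemma \ref{lem:drift} applies to $Y_w$ with $Q=n$. Every transition $ii$ has one end in an odd column. Hence $Y_i\ge\delta n/2$ at all times.

Suppose that $w$ ends in $i$ and $Y_w\ge\rho n$. Let $A$ be the set of last positions of these occurrences, and let $B$ be the set of positions where a transition $ij$ starts. Then $|A\times B|\ge\rho\delta n^2$. Put $L=\lceil36/(\rho\delta)\rceil$ and assume $L\le\min(T,n^{1/10})$. The set of all ordered pairs of positions can be partitioned into at most $3n^2/L$ runs
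\[
(v,v'),\ (v+1,v'+1),\ \dots
\]
of length at most $L$, each within one pair of rows. In a run, all points of $A\times B$ but the last three are followed by another such point at a distance $\ell\in[3,L]$. Discard the $O(Ln)$ pairs whose positions lie within distance $L+4$ in the same row. At least $\rho\delta n^2/2$ pairs remain. Each starts two disjoint partial paths of equal length from $i$ to $i$, and their exchange puts $j$ after the occurrence of $w$. For at most $nY_{wj}$ pairs the letter $j$ is there already. Therefore
\[
\cL Y_{wj}\ge\frac{\rho\delta}{4L^3}\,n-cY_{wj}.
\]
Apply Lemma \ref{lem:drift} successively to words of two, three and four letters. All values of $L$ that occur are at most $\delta^{-c}$. We conclude that (R1) holds with constant $\delta^c$ during $[3,s_1]$, outside an event of probability $\varepsilon/4$.

Now let $Y$ count the rows ending in $ij$. From time $3$ on, the site in column $T-1$ of any row ending in $j$ shares its context with at least $\delta^cn$ sites carrying $i$. Hence $\cL Y\ge\delta^cx^T_j-cY$. If $N\ge K^{C_2}$ for a large absolute constant $C_2$, then Lemma \ref{lem:drift} with $Q=N$ gives (R2) with $\delta'=\delta^c$ during $[4,s_1]$, outside an event of probability $\varepsilon/4$. If $N<K^{C_2}$, take $\delta'=\min(\delta^c,1/(N+1))$, which makes (R2) empty.

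\medskip\noindent\textbf{Case (b).}
Here $S$, $T$ and $m$ are bounded in terms of $\delta$, and $N$ is large. Let $x^*\in\cF$ be $\delta$-rich, let $x\in\cF$ be arbitrary, and let $I$ be a random set of $m$ rows. The subarrays $x_I$ and $x^*_I$ have the same first column. The differences of their transition totals and terminal frequencies have mean zero. Each count in (R1) and (R2) has mean at least $\delta m/2$ in $x^*_I$. All these $O(S^4)$ quantities have standard deviation at most $T\sqrt m$. By Chebyshev's inequality, with probability at least $1/2$ all are within $cS^2T\sqrt m$ of their means.

On this event apply Lemma \ref{lem:slot} to the fiber of $x_I$, with the terminal sites marked; the lemma does not need $N$ to be large. It shows that rewriting at most $cS^4T\sqrt m$ slots moves $x^*_I$ into that fiber. Since $S^4\le1/\delta$, this number is below $\delta m/100$ when $C'$ is large. So the required slots are available, and every count in (R1) and (R2) stays positive. This replacement is proposed with probability at least $S^{-mT}$. Each row is chosen at rate $m$. Thus every count $Y$ in (R1) and (R2) satisfies
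\[
\cL Y\ge\tfrac12S^{-mT}N-mY
\]
in every state. Lemma \ref{lem:drift} with $Q=N$ provides the required $\delta'$.
\end{proof}

\section{Hardness for arbitrary fibers}\label{sec:hard}

In this section we show that some condition on the data is unavoidable, whatever moves are used.

\begin{theorem}\label{thm:hard}
Fix $T\ge4$. Suppose that a randomized algorithm, given any $S$ and any $N\times T$ array, samples in time polynomial in $S$ and $N$ from a distribution within total variation distance $1/2$ of $\pi$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

The encoding by three time points adapts a construction of De Loera and Onn \cite{DO} for three-way tables. The final amplification is standard (cf.\ \cite{JVV}).

\begin{proof}
Let $\Gamma$ be a graph without isolated vertices. Its independent sets correspond bijectively to the $0$--$1$ solutions of the equations $y_v+y_{v'}+y_e=1$, one for each edge $e=vv'$. Replace a variable with $k$ occurrences by variables $y^1,\bar y^1,\dots,y^k,\bar y^k$, one pair for each occurrence. Impose equations of three types:
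\begin{enumerate}
\item $y^l+\bar y^l=1$;
\item $\bar y^l+y^{l+1}=1$, with $l$ taken modulo $k$;
\item for each edge, its three variables $y^l$ sum to $1$, and its three variables $\bar y^l$ sum to $2$.
\end{enumerate}
The $0$--$1$ solutions still correspond to the independent sets. Now every variable occurs in exactly one equation of each type.

Take one state for each variable $z$ and each equation $E$, and further states $a_1,a_2,b_3,\dots,b_T$. Given a solution, for each variable $z$ and each equation $E$ containing it form the path
\begin{equation}\label{eq:path}
a_1\cdots a_{t-1}\ z\ E\ b_{t+2}\cdots b_T .
\end{equation}
Here $t\in\{1,2,3\}$ is congruent modulo $3$ to the type of $E$ plus the value of $z$. Each $z$ appears once at each of the times $1,2,3$. The number of paths through $E$ with a given $t$ is determined by the two sides of $E$. Hence all solutions give the same sufficient statistic.

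Conversely, consider any data with this statistic. The available transitions, the initial and terminal states, and the length $T$ force each path to have the form (\ref{eq:path}). Each transition $zE$ is used once. The initial frequency of $z$ and the transitions $a_1z$ and $a_2z$ force the three paths through $z$ to have distinct values of $t$. The transitions out of an equation of type $k$ allow only $t\equiv k$ or $t\equiv k+1$, with prescribed multiplicities. Thus the three times at $z$ are $(1,2,3)$ or $(2,3,1)$, and these alternatives define a solution. All paths are distinct, so $\pi$ induces the uniform law on independent sets. The empty set supplies the input array.

Finally, take a graph with $d$ vertices, none isolated. Let $\Gamma$ arise by replacing each vertex with $d+3$ non-adjacent copies and each edge with a complete bipartite graph. An independent set of size $k$ is the projection of $(2^{d+3}-1)^k$ independent sets of $\Gamma$. A uniform independent set of $\Gamma$ therefore projects to a maximum independent set with probability at least $3/4$. The assumed algorithm finds one with probability at least $1/4$, and this implies $\mathrm{NP}=\mathrm{RP}$.
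\end{proof}

\section{Discussion}\label{sec:disc}

Our results separate the conditional test from the description of a full Markov basis. The conjecture of \cite{TH} concerns all fibers, including sparse ones such as those of Section \ref{sec:hard}, and we make no claim about it. On large fibers containing a rich array, Theorem \ref{thm:all} gives a bound on the degree which does not depend on $T$, together with a bound on the running time.

We have not optimized the exponents. They are large, and our bounds give no numerical guarantee for a sample as small as the 120 paths analyzed in \cite{TH}. We expect that $O(n\log n)$ swaps suffice when $S$ and $\theta$ are fixed. The length $T=3$ is excluded because swaps then preserve the transition counts at each time, so that the moves found in \cite{TH} are needed.

Two questions seem natural. The constant $C(\delta)$ in Theorem \ref{thm:all}(b) is exponential in a power of $1/\delta$. It could be made polynomial for rich starting points by showing that the basic chain, started from any $\delta$-rich array, stays $\delta^{O(1)}$-rich with high probability. The second question concerns structural zeros, as in birth and death chains. There one would need to replace the slots and Example \ref{ex:cat} by longer words adapted to the graph of allowed transitions.

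\end{document}
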